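\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{When is the power posterior mean admissible?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In regular models, first-order asymptotics cannot tell the mean of a power posterior from the standard posterior mean. We show that admissibility under squared error can. For smooth, identifiable i.i.d.\ models with positive densities and a compact convex parameter space, we classify the loss-based posteriors whose mean is admissible for every prior and sample size. Apart from the standard posterior and updates that ignore the data, there is one possibility. The likelihood is raised to the power $1/k$ for an integer $k$, the model is an exponential family, and the parameter is a linear-fractional function of the natural parameter or, in dimension one, solves a Riccati equation. The tempered mean is then an ordinary posterior mean under an explicit prior. For the mean of a one-dimensional natural exponential family, the classification singles out the six families with quadratic variance function. Two further results fix the prior. Under a curvature condition met by the Student and logistic location models, every power other than one is inadmissible in large samples for every smooth positive prior. For an unrestricted normal mean and any proper non-Gaussian prior, the admissible powers are exactly $1,1/2,1/3,\dots$, except at countably many noise levels.
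\end{abstract}

\begin{IEEEkeywords}
power posterior, Gibbs posterior, admissibility, exponential family, quadratic variance function
\end{IEEEkeywords}

\section{Introduction}
An $\alpha$-posterior, or power posterior, comes from Bayes' formula with the likelihood raised to a power $\alpha>0$. It is the simplest Gibbs posterior, in which a general loss replaces the negative log-likelihood \cite{BHW16}. Powers below one have been recommended as protection against misspecification \cite{GvO17,MD19}. They give contraction under weak conditions \cite{BPY19}, and in regular models they satisfy a Bernstein--von Mises theorem with inflated variance \cite{MORV22}. Their effect on point estimation has been harder to detect. Ray, Avella Medina and Rush \cite{RAR23} proved that, in regular models, the $\alpha$-posterior mean is asymptotically equivalent to the maximum likelihood estimator for every fixed $\alpha$. They later extended this to data-driven powers that vanish more slowly than $n^{-1/2}$ \cite{RAR26}, and \cite{MFFK25} reaches a similar conclusion for prediction. These results leave open whether tempering gives up admissibility, the exact optimality property of a posterior mean.

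We show that it usually does, and we find the exceptions. Theorem \ref{thm:class} treats all continuous losses and all smooth, positive, identifiable i.i.d.\ models on a compact convex parameter space. Suppose that a Gibbs posterior uses the data, differs from the standard posterior, and has an admissible mean for all priors and sample sizes. Then it is a power posterior with $1/\alpha$ an integer, the model is an exponential family, and the parametrization belongs to a short list. Conversely, in each of these cases tempering changes the mean exactly as an explicit change of prior does. Theorems \ref{thm:curved} and \ref{thm:normal} show that inadmissibility is not confined to unusual priors. The first concerns smooth priors in models satisfying a curvature condition, and the second concerns proper priors for a normal mean.

We are not aware of an earlier classification of this kind. Our starting point is the complete class theory of \cite{Wald50,Sacks63,Brown71}. For conjugate priors the posterior mean is linear \cite{DY79}, and tempering visibly amounts to a change of prior. When the estimand is the natural parameter, our construction reduces to the fact that integer powers of a Laplace transform are Laplace transforms, familiar from dispersion models \cite{Jor87}. A related question about Gaussian marginal densities arises in the construction of proper Bayes multiple shrinkage estimators \cite{BSG26}. Our main new tool is an identity, obtained by replacing a few observations, that any prior reproducing a Gibbs posterior mean must satisfy.

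\section{Main Results}
\subsection{Notation and preliminaries}
We write $|\cdot|$ for the Euclidean norm and $u\cdot v=\sum_iu_iv_i$, without conjugation for complex vectors. Smooth means $C^\infty$. Priors are probability measures.

\textbf{Statistical model:} The observations $X^n=(X_1,\dots,X_n)$ are i.i.d.\ with density $f(x|\theta)$, $\theta\in\Theta\subseteq\R^p$, with respect to a measure $\mu$ on $\X$. An estimator $\delta$ has risk $\E_\theta|\delta(X^n)-\theta|^2$. It is \emph{admissible} if no estimator has risk at most as large everywhere on $\Theta$ and smaller somewhere.

\textbf{Gibbs and power posteriors:} A continuous loss $\rho:\X\times\Theta\to\R$ and a prior $\pi$ define the Gibbs posterior
\[
\pi_{n,\rho}(d\theta|X^n)\propto\exp\Big\{-\sum_{i=1}^n\rho(X_i,\theta)\Big\}\pi(d\theta).
\]
The $\alpha$-posterior is the case $\rho=-\alpha\log f$, and the standard posterior is the case $\alpha=1$. Two losses are \emph{equivalent} if their difference has the form $u_1(x)+u_2(\theta)$. Passing to an equivalent loss only reweights the prior. A loss equivalent to zero is \emph{trivial}. It ignores the data, and the resulting constant estimator is admissible.

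\subsection{Assumptions}
Theorems \ref{thm:class} and \ref{thm:curved} use the following conditions.
\begin{itemize}
\item[\textbf{(A0)}] $\Theta$ is compact and convex with nonempty interior. The space $\X$ is separable and metric, and $\mu$ is a $\sigma$-finite Borel measure that charges every nonempty open set.
\item[\textbf{(A1)}] $f$ is positive and continuous on $\X\times\Theta$. For each $x$, $\log f(x|\cdot)$ extends smoothly to a neighborhood of $\Theta$.
\item[\textbf{(A2)}] Distinct parameters give distinct densities. For every $\theta\in\Theta$ and $v\ne0$, the function $x\mapsto v\cdot\nabla\log f(x|\theta)$ is not constant.
\end{itemize}
Discrete sample spaces are allowed. The second part of \textbf{(A2)} holds when the score has a nonsingular covariance matrix.

Theorem \ref{thm:curved} also needs a curvature condition. A \emph{weighted log-likelihood} is a finite sum $\sum_iq_i\log f(x_i|\theta)$ with all $q_i>0$.
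\begin{itemize}
\item[\textbf{(A3)}] There are weighted log-likelihoods $L_0,L_1$ with the same unique maximizer $\theta_0$, interior to $\Theta$, such that both Hessians at $\theta_0$ are negative definite and
\[
\nabla\log\det(-\nabla^2L_0)(\theta_0)\ne\nabla\log\det(-\nabla^2L_1)(\theta_0).
\]
\end{itemize}
This cannot happen in a $p$-dimensional exponential family, where an interior maximizer determines the average sufficient statistic.

\subsection{Classification of admissible posterior means}
We call the model a \emph{projective exponential family} if there are a compact convex set $\cH\subset\R^p$ and a diffeomorphism $g:\cH\to\Theta$ such that
\begin{equation}\label{eq:expfam}
f(x|g(\eta))=h(x)\exp\{\eta\cdot T(x)-\psi(\eta)\},\qquad\eta\in\cH,
\end{equation}
and one of the following holds:
\begin{itemize}
\item $p=1$ and $g'=V(g)$ for a polynomial $V$ of degree at most two;
\item $p\ge2$ and $g=P/q$, where $P:\R^p\to\R^p$ and $q:\R^p\to\R$ are affine and $q>0$ on $\cH$.
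\end{itemize}

\begin{Theorem}\label{thm:class}
Assume \textbf{(A0)}--\textbf{(A2)} and let $\rho$ be a nontrivial continuous loss. The following are equivalent.
\begin{itemize}
\item[(a)] The Gibbs posterior mean is admissible for every $n$ and every prior.
\item[(b)] For infinitely many $n$, it is admissible for every prior supported on at most three points.
\item[(c)] The loss is equivalent to $-k^{-1}\log f$ for a positive integer $k$, and either $k=1$ or the model is a projective exponential family.
\end{itemize}
In a projective exponential family, the $1/k$-posterior mean under $\pi$ equals, at every sample, the standard posterior mean under the following prior $\Pi$. Let $\tilde\pi$ be the image of $\pi$ under $g^{-1}$. Then $\Pi$ is the law of $g(\bar a)$, where $\bar a=(a_1+\dots+a_k)/k$ and $(a_1,\dots,a_k)$ has law proportional to
\begin{equation}\label{eq:prior}
W(a_1,\dots,a_k)\exp\Big\{n\psi(\bar a)-\frac nk\sum_{j=1}^k\psi(a_j)\Big\}\prod_{j=1}^k\tilde\pi(da_j).
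\end{equation}
Here $W$ is the explicit positive function of Lemma \ref{lem:kernel}. It is constant when $g$ is affine.
\end{Theorem}

If $\theta$ is the mean of a natural exponential family, then $d\theta/d\eta$ is the variance function. This gives a new characterization of the families of Morris \cite{Morris82}.

\begin{Corollary}
Let $\theta$ be the mean of a one-dimensional natural exponential family, restricted to a nondegenerate compact subinterval of the mean domain, and let $\alpha\ne1$. The $\alpha$-posterior mean is admissible for all $n$ and all priors if and only if $1/\alpha$ is an integer and the variance function is a polynomial of degree at most two. Up to affine maps and convolution powers, these are the normal, Poisson, gamma, binomial, negative binomial and hyperbolic secant families.
\end{Corollary}

\begin{Remark}
For a Poisson mean and $\alpha=1/2$, the prior $\Pi$ is the law of $\sqrt{\theta_1\theta_2}$ under the normalized measure
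\[
(\sqrt{\theta_1}+\sqrt{\theta_2})\,e^{-n(\sqrt{\theta_1}-\sqrt{\theta_2})^2/2}\,\pi(d\theta_1)\pi(d\theta_2).
\]
For a vector of two Poisson means, no $\alpha\neq1$ satisfies (a). The same is true for multinomial probabilities with three or more cells, and for the inverse Gaussian mean. The normal model is projective in the parameter (mean, variance). The centered normal model is projective in the variance, but not in the standard deviation.
\end{Remark}

\begin{Remark}
For fixed $n$, the priors that give an admissible mean form a weakly closed set. This follows from Lemma \ref{lem:wald} and the weak compactness of the set of priors $\Pi$. Hence, when (c) fails, for every large $n$ some prior with a smooth positive density gives an inadmissible mean.
\end{Remark}

The proof of necessity compares the two posteriors at a sample in which a few observations are replaced. This gives an equation that does not involve $n$. Two-point priors then force the integer $k$ and the exponential family. In dimension one, three-point priors force $g$ to have constant Schwarzian derivative.

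\subsection{A fixed prior in a curved model}
Theorem \ref{thm:class} provides some prior for which tempering is inadmissible. Under \textbf{(A3)}, every smooth positive prior has this property in large samples.

\begin{Theorem}\label{thm:curved}
Assume \textbf{(A0)}--\textbf{(A3)}. Let $\alpha\ne1$, and let $\pi$ have a positive, continuously differentiable density near $\theta_0$. Then for all sufficiently large $n$, some estimator has strictly smaller risk than the $\alpha$-posterior mean at every $\theta\in\Theta$.
\end{Theorem}

\begin{Remark}
Let $p=1$, and suppose that some weighted log-likelihood has a unique, nondegenerate, interior maximizer. Then \textbf{(A3)} holds if the first three $\theta$-derivatives of $\log f(x|\theta)$ at that point are linearly independent functions of $x$. To see this, add with small weights three observations on which these functions are independent. The new maximizer is still unique, nondegenerate and interior, and the independence persists there. A small change in the three weights then alters the third derivative at the maximizer and leaves the first two unchanged.

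In the Student and logistic location models, a single observation interior to $\Theta$ supplies the maximizer. The three derivatives are independent because they have complex poles of orders one, two and three.
\end{Remark}

\subsection{A fixed prior for a normal mean}
The last result needs neither compactness nor large $n$. We count degenerate normal laws, including point masses, as Gaussian.

\begin{Theorem}\label{thm:normal}
Let $X_i\sim N(\theta,\sigma^2I_p)$ with $\sigma^2$ known and $\Theta=\R^p$, and let $\pi$ be any non-Gaussian prior. For all $n$ and $\sigma^2$, the $\alpha$-posterior mean is admissible if $1/\alpha$ is an integer and inadmissible if $\alpha$ is irrational. Moreover, there is a countable set $E$, depending only on $\pi$, with the following property. For $\sigma^2\notin E$ and all $n$ and $\alpha>0$, the $\alpha$-posterior mean is admissible if and only if $1/\alpha$ is an integer.
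\end{Theorem}

\begin{Remark}
Both exclusions are needed. For a Gaussian prior, tempering has the same effect on the mean as multiplying the prior covariance by $\alpha$. Next, let $p=1$ and $\alpha=2$, and let $e^{-n\theta^2/\sigma^2}\pi(d\theta)$ have masses proportional to $1,2,1$ at $-2,0,2$. The $\alpha$-posterior mean is then $2\tanh(2n\bar X/\sigma^2)$, which is Bayes for the uniform prior on $\{-2,2\}$.
\end{Remark}

\section{Discussion}
The equivalence in \cite{RAR23} says that the choice of a fixed power does not matter to first order. Our results show that it does matter for exact optimality. In the setting of Theorem \ref{thm:class}, the powers $1/k$ are the only nontrivial generalized updates whose means can be Bayes estimators for all priors and sample sizes. They include $\alpha=1/2$, the largest power covered by the oracle inequalities of \cite{LB06,DT08}. The representation \eqref{eq:prior} holds at every sample, so it also holds under misspecification. In projective exponential families, any robustness of the $1/k$-posterior mean is therefore available from an ordinary prior that depends on $n$.

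Our inadmissibility results are qualitative. We do not bound the size of the improvement, and the results of \cite{RAR23} suggest that it is of lower order than the risk in regular models. Admissibility is also judged within the model, so it does not rule out gains from tempering outside the model. We do not treat unbounded parameter spaces beyond the normal mean, estimation with nuisance parameters, or posterior medians.

\section{Proofs of Main Results}
Under \textbf{(A0)}--\textbf{(A2)}, fix $x_0\in\X$ and define
\[
\lambda_\theta(x)=\log\frac{f(x|\theta)}{f(x_0|\theta)},\qquad\gamma_\theta(x)=\rho(x_0,\theta)-\rho(x,\theta).
\]
We view $\lambda_\theta$ and $\gamma_\theta$ as points of $\R^{\X}$ with the product topology. Both depend continuously on $\theta$. By \textbf{(A2)}, $\theta\mapsto\lambda_\theta$ is injective, and hence is a homeomorphism of $\Theta$ onto its image $\Lambda$.

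\subsection{Proof of Theorem \ref{thm:class}}
Clearly (a) implies (b).

\noindent\textbf{(c) implies (a).} After reweighting the prior we may take $\rho=-k^{-1}\log f$. The case $k=1$ is covered by Lemma \ref{lem:wald}. In a projective exponential family, multiply \eqref{eq:prior} by the likelihood at the natural parameter $\bar a$. The resulting posterior law of $(a_1,\dots,a_k)$ is proportional to
\[
W(a_1,\dots,a_k)\prod_{j=1}^k\exp\Big\{\frac1k\Big(a_j\cdot\sum_{i=1}^nT(x_i)-n\psi(a_j)\Big)\Big\}\tilde\pi(da_j).
\]
Now let $a_0,\dots,a_k$ be independent draws from the $1/k$-posterior of the natural parameter. The standard posterior mean under $\Pi$ is
\[
\E[W(a_1,\dots,a_k)g(\bar a)]\,/\,\E[W(a_1,\dots,a_k)].
\]
The $k+1$ terms of \eqref{eq:kernel} in Lemma \ref{lem:kernel} have the same expectation, so each has expectation zero. Thus $\E[W(a_1,\dots,a_k)\{g(\bar a)-g(a_0)\}]=0$, and the ratio equals $\E g(a_0)$. This is the $1/k$-posterior mean. It is admissible by Lemma \ref{lem:wald}.

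\noindent\textbf{(b) implies (c).} We proceed in five steps.

\noindent\textbf{Step 1: an equation free of $n$.} Let $J\subset\Theta$ have two or three points. For $n$ as in (b), take the prior on $J$ with weights proportional to $e^{n\rho(x_0,\theta)}$. At the sample $(x_0,\dots,x_0)$, the Gibbs posterior is uniform on $J$. Lemma \ref{lem:wald} gives a prior $\Pi_n$ that reproduces the Gibbs posterior mean. Let $\nu_n$ be its standard posterior at this sample, and let $\nu$ be a weak limit point of the $\nu_n$. Passing to the limit in Lemma \ref{lem:swap} gives
\[
\sum_{s\in J}\int(\theta-s)\exp\Big\{\sum_{i=1}^j(\lambda_\theta+\gamma_s)(y_i)\Big\}\nu(d\theta)=0
\]
for all $j\ge0$ and $y_1,\dots,y_j\in\X$.

Let $m_s$ be the image of the vector measure $(\theta-s)\nu(d\theta)$ under $\theta\mapsto\lambda_\theta+\gamma_s$. The functions $z\mapsto\exp\sum_iz(y_i)$ span an algebra that contains the constants and separates the points of the compact set $\bigcup_{s\in J}(\Lambda+\gamma_s)$. The Stone--Weierstrass theorem therefore gives $\sum_{s\in J}m_s=0$. Put $K=\{\lambda_\theta:\theta\in\supp\nu\}$. We use two consequences.
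\begin{itemize}
\item[(S)] If $z\in K$, $s\in J$ and $z\ne\lambda_s$, then $z+\gamma_s-\gamma_{s'}\in K$ for some $s'\in J\setminus\{s\}$.
\item[(M)] For every $z\in\R^\X$, we have $\sum_{s\in J}(\theta_s-s)\nu\{\theta_s\}=0$, where $\theta_s$ solves $\lambda_{\theta_s}=z-\gamma_s$. A term is omitted if there is no solution.
\end{itemize}
For (S), note that $z+\gamma_s$ lies in the support of $m_s$, and hence in the support of another $m_{s'}$. Statement (M) says that $\sum_sm_s$ has no atom at $z$.

\noindent\textbf{Step 2: two points.} Take $J=\{a,b\}$ with $e=\gamma_b-\gamma_a\ne0$. By (S), we can add $e$ to any point of $K$ other than $\lambda_b$, and subtract $e$ from any point of $K$ other than $\lambda_a$, without leaving $K$. Since $K$ is compact, repeated addition must reach $\lambda_b$ and repeated subtraction must reach $\lambda_a$. Hence there is a positive integer $k=k(a,b)$ with
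\begin{equation}\label{eq:integer}
\lambda_b-\lambda_a=k(\gamma_b-\gamma_a),\qquad K=\{\lambda_a+je:0\le j\le k\}.
\end{equation}
Let $\theta_j$ be the parameter with $\lambda_{\theta_j}=\lambda_a+je$. Each $\nu\{\theta_j\}$ is positive, and (M) gives
\begin{equation}\label{eq:recursion}
\nu\{\theta_{j+1}\}(\theta_{j+1}-a)=\nu\{\theta_j\}(b-\theta_j),\qquad0\le j<k.
\end{equation}
By induction, every $\theta_j$ lies on the line through $a$ and $b$.

\noindent\textbf{Step 3: the loss.} By \eqref{eq:integer}, the integer $k(a,b)$ is continuous, and so locally constant, on $\{\gamma_a\ne\gamma_b\}$. Suppose that $\gamma_a=\gamma_b$ for some $a\ne b$. As $\rho$ is nontrivial, there is a $c$ with $\gamma_c\ne\gamma_a$. Move along the segment from $c$ to $a$, and let $c^*$ be the first point with $\gamma_{c^*}=\gamma_a$. Both $k(a,\cdot)$ and $k(b,\cdot)$ are constant before $c^*$. Taking limits in \eqref{eq:integer} gives $\lambda_a=\lambda_{c^*}=\lambda_b$, a contradiction.

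So $k(a,b)$ is defined for all $a\neq b$. It is symmetric, and the unordered pairs of distinct points of $\Theta$ form a connected space. Thus it is a constant $k$. This means that $\gamma_\theta-\lambda_\theta/k$ does not depend on $\theta$, so $\rho$ is equivalent to $-k^{-1}\log f$. From now on assume $k\ge2$.

\noindent\textbf{Step 4: the model.} For $a\ne b$, consider the set of $t\in[0,1]$ such that $(1-t)\lambda_a+t\lambda_b=\lambda_\theta$ for some $\theta\in\Theta$ on the line through $a$ and $b$. This set is closed and contains $0$ and $1$. By Step 2, it contains $t+(t'-t)/k$ whenever it contains $t<t'$. It is therefore all of $[0,1]$. Hence $\Lambda$ is convex, and $\lambda_\theta\mapsto\theta$ maps segments into lines.

Since $\Lambda$ is homeomorphic to $\Theta$, invariance of domain shows that it contains no $(p+1)$-simplex and lies in no affine space of dimension below $p$. Its affine hull thus has dimension $p$, and
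\[
\lambda_\theta=\lambda_*+\eta(\theta)\cdot T
\]
for linearly independent functions $T_1,\dots,T_p$. The vector $\eta(\theta)$ is an affine function of $p$ values $\lambda_\theta(y_i)$. It is therefore smooth, and its derivative is nonsingular by \textbf{(A2)}. This proves \eqref{eq:expfam} with $\cH=\eta(\Theta)$ and $g=\eta^{-1}$. The map $g$ sends segments into lines. If $p\ge2$, Lemma \ref{lem:projective} completes the proof.

\noindent\textbf{Step 5: three points, $p=1$.} We now work in the natural parameter and regard $K$ and $\nu$ as living on $\cH$. Take $a<c<b$ in $\cH$ with $(c-a)/(b-a)$ irrational, and let $J=\{g(a),g(c),g(b)\}$. Every real number has at most one representation
\[
(ia+jb+lc)/k,\qquad i+j+l=k,\quad i,j,l\in\mathbb{Z}.
\]
By (S), from any point of $K$ other than $a$ we can step down by $(c-a)/k$ or by $(b-a)/k$ and remain in $K$. The descent must end at $a$. So $a\in K$, and each point of $K$ has a representation with $j,l\ge0$. Stepping up to $b$ shows likewise that $i\ge0$. In particular, $K$ is finite and $\nu\{a\}>0$.

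Apply (M) at the point corresponding to $(ia+jb)/k$, where $i+j=k+1$ and $i,j\ge1$. The term for $c$ vanishes, because it involves a point with $l=-1$. So \eqref{eq:recursion} holds for the pair $g(a),g(b)$. Multiplying these equations gives
\begin{equation}\label{eq:r}
\log\frac{\nu\{b\}}{\nu\{a\}}=r(a,b):=\sum_{j=1}^{k-1}\log\frac{g(b)-g(t_j)}{g(t_j)-g(a)},\qquad t_j=a+\frac jk(b-a).
\end{equation}
The same argument applies to the pairs $(a,c)$ and $(c,b)$, with the same measure $\nu$. Hence $r(a,b)=r(a,c)+r(c,b)$. By continuity this holds for all $a<c<b$, and Lemma \ref{lem:schwarz} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:curved}}
Suppose that the conclusion fails for infinitely many $n$. By Lemma \ref{lem:wald}, for these $n$ the $\alpha$-posterior mean is the standard posterior mean under some prior $\Pi_n$. All limits below are along such $n$, and $\epsilon=n^{-1/2}$. Subscripts on $L$ and $\xi$ denote partial derivatives at $\theta_0$, and repeated indices are summed.

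\noindent\textbf{Step 1: choice of the sample.} Rescale $L_0$ and $L_1$ so that the weights of each sum to one. This does not affect \textbf{(A3)}. Each function $L^{(t)}=(1-t)L_0+tL_1$, $t\in[0,1]$, has the unique nondegenerate maximizer $\theta_0$. Put
\[
b(t)=\nabla\log\det(-\nabla^2L^{(t)})(\theta_0).
\]
By \textbf{(A3)}, $b'(t)\ne0$ for some $t\in(0,1)$. Fix this $t$, and write $L=L^{(t)}$ and $\xi=L_1-L_0$. Affine changes of the parameter preserve the equality of the two posterior means. We may therefore assume $\theta_0=0$ and $\nabla^2L(0)=-I$. Differentiating $b$ then gives
\begin{equation}\label{eq:bprime}
b_i'(t)=-(\xi_{jk}L_{ijk}+\xi_{ijj}),\qquad\text{while}\qquad\nabla\xi(0)=0.
\end{equation}

Write $L=\sum_iq_i\log f(x_i|\cdot)$, and take a sample that contains each $x_i$ a total of $nq_i+O(1)$ times. Choose $x_0$ to be one of these points. At this sample, let $A$ follow the $\alpha$-posterior and let $B$ follow the standard posterior under $\Pi_n$, independently. Set $\tilde A=A/\epsilon$ and $\tilde B=B/\epsilon$.

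The log-likelihood of the sample is $nL$ plus a function with uniformly bounded derivatives. By Laplace's method, the law of $\tilde A$ has, when integrated against polynomials, the expansion
\[
\text{const}\cdot e^{-\alpha|v|^2/2}\Big\{1+\epsilon\Big(\frac\alpha6L_{ijk}v_iv_jv_k+r_n\cdot v\Big)+o(\epsilon)\Big\},
\]
with $r_n$ bounded. Thus the moments of $\tilde A$ converge to those of $N(0,I/\alpha)$. Its third cumulants are
\begin{equation}\label{eq:cumA}
\kappa_{ijk}(\tilde A)=\epsilon\alpha^{-2}L_{ijk}+o(\epsilon).
\end{equation}

\noindent\textbf{Step 2: the moments of $\tilde B$ are bounded.} By \textbf{(A2)} and compactness, there are points $y_1,\dots,y_d$ such that
\[
z(\theta)=\big(e^{(\lambda_\theta-\lambda_0)(y_i)}-1\big)_{i\le d}
\]
is injective on $\Theta$ with injective derivative. We include all the points that occur in $L$. Define $Z\in\R^d$ by
\[
Z_i=\exp\{(\lambda_B-\lambda_0)(y_i)+\alpha(\lambda_A-\lambda_0)(y_i)\}-1.
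\]
The number of copies of $x_0$ tends to infinity. So Lemma \ref{lem:swap} gives, for each polynomial $F$ and all large $n$,
\begin{equation}\label{eq:poly}
\E[(B-A)F(Z)]=0.
\end{equation}

There is a polynomial map $G:\R^d\to\R^p$ with $|G(z(\theta))-\theta|\le|\theta|/2$ on $\Theta$. To construct it, let $G_0$ be a linear left inverse of the derivative of $z$ at $0$. As a function of $z\in z(\Theta)$, the remainder $R(z)=\theta-G_0z$ is continuous and $O(|z|^2)$. Hence $R(z)=\sum_iz_iR_i(z)$, where $R_i(z)=z_iR(z)/|z|^2$ is continuous. Approximating each $R_i$ uniformly by polynomials gives $G$.

Since $Z=z(B)+O(|A|)$, we have $|G(Z)-B|\le|B|/2+O(|A|)$. For an integer $m\geq1$, the variable
\[
(B-A)\cdot G(Z)\,|G(Z)|^{2m-2}
\]
has mean zero by \eqref{eq:poly}. It is at least a positive constant times $|B|^{2m}$ when $|B|/|A|$ exceeds a large constant, and it is $O(|A|^{2m})$ otherwise. Therefore $\E|B|^{2m}=O(\E|A|^{2m})$, as claimed.

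\noindent\textbf{Step 3: three cumulants of $\tilde B$.} For $\varphi$ in the linear span of the functions $\theta\mapsto(\lambda_\theta-\lambda_0)(y_i)$, put $Y_\varphi=\varphi(B)+\alpha\varphi(A)$. This is a linear combination of the $\log(1+Z_i)$. Expand the logarithms to high order and use Step 2 and \eqref{eq:poly}. For every polynomial $F$ in finitely many $Y_\varphi$, and every $N$, we obtain
\begin{equation}\label{eq:smooth}
\E[(B-A)F]=O(\epsilon^N).
\end{equation}

Let $S=\tilde B+\alpha\tilde A$ and $D=\tilde B-\tilde A$. For symmetric bilinear and trilinear forms $\Gamma$ and $\Xi$, direct expansion gives
\begin{align}
\Gamma[\tilde B,\tilde B]+\alpha\Gamma[\tilde A,\tilde A]&=\frac{\Gamma[S,S]+\alpha\Gamma[D,D]}{1+\alpha},\label{eq:quad}\\
\Xi[\tilde B,\tilde B,\tilde B]+\alpha\Xi[\tilde A,\tilde A,\tilde A]&=\frac{\Xi[S,S,S]+3\alpha\Xi[S,D,D]+\alpha(\alpha-1)\Xi[D,D,D]}{(1+\alpha)^2}.\label{eq:cubic}
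\end{align}
Choose $p$ functions in the span whose vector satisfies $\varphi(\theta)=\theta+\Gamma[\theta,\theta]+O(|\theta|^3)$. Apply \eqref{eq:smooth} to a polynomial $F$ of $Y_\varphi/\epsilon$. By \eqref{eq:quad},
\begin{equation}\label{eq:DS}
\E[D\,F(S)]+\frac{\epsilon}{1+\alpha}\E\big[D\;\nabla F(S)\cdot(\Gamma[S,S]+\alpha\Gamma[D,D])\big]=O(\epsilon^2).
\end{equation}

In particular $\E[D\,F(S)]\to0$ for every $F$. Hence every joint cumulant of one coordinate of $D$ with $r-1$ coordinates of $S$ tends to zero. By independence, these cumulants form the tensor $\kappa^{(r)}(\tilde B)-\alpha^{r-1}\kappa^{(r)}(\tilde A)$. So the moments of $\tilde B$ converge to those of $N(0,I)$. The joint moments of $S$ and $D$ then converge to those of independent centered Gaussian vectors, with covariance $(1+\alpha)I/\alpha$ for $D$.

The second expectation in \eqref{eq:DS} is odd in $D$, so it tends to zero. This improves the estimate to
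\begin{equation}\label{eq:DS2}
\E[D\,F(S)]=o(\epsilon).
\end{equation}
Taking $r=3$ now gives $\kappa^{(3)}(\tilde B)=\alpha^2\kappa^{(3)}(\tilde A)+o(\epsilon)$. We also have $\E D=0$ and $\kappa^{(3)}(D)=\kappa^{(3)}(\tilde B)-\kappa^{(3)}(\tilde A)$. Together with \eqref{eq:cumA}, these yield
\begin{equation}\label{eq:D3}
\E[D_iD_jD_k]=\epsilon(1-\alpha^{-2})L_{ijk}+o(\epsilon).
\end{equation}

\noindent\textbf{Step 4: the contradiction.} The weights of $\xi$ sum to zero, so $\varphi=\xi-\xi(0)$ lies in the span. By \eqref{eq:smooth}, $\E[D_iY_\varphi/\epsilon^2]=o(\epsilon)$. We compute this expectation by expanding $\xi$ to third order. The linear term vanishes. By \eqref{eq:quad}, \eqref{eq:DS2} and \eqref{eq:D3}, the quadratic term contributes
\[
\frac{\alpha}{2(1+\alpha)}\,\epsilon(1-\alpha^{-2})\xi_{jk}L_{ijk}+o(\epsilon)=\epsilon\,\frac{\alpha-1}{2\alpha}\,\xi_{jk}L_{ijk}+o(\epsilon).
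\]
By \eqref{eq:cubic} and the Gaussian limit, the cubic term contributes
\[
\epsilon\,\frac{\alpha(\alpha-1)}{6(1+\alpha)^2}\cdot3\Big(\frac{1+\alpha}{\alpha}\Big)^2\xi_{ijj}+o(\epsilon)=\epsilon\,\frac{\alpha-1}{2\alpha}\,\xi_{ijj}+o(\epsilon).
\]
The remainder contributes $O(\epsilon^2)$. Comparing with \eqref{eq:bprime}, we get $(\alpha-1)b'(t)=0$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:normal}}
For $s>0$ define the entire function
\[
M_s(z)=\int e^{z\cdot\theta-s|\theta|^2/2}\,\pi(d\theta),\qquad z\in\C^p.
\]
With $s=\alpha n/\sigma^2$ and $y=n\bar X/\sigma^2$, the $\alpha$-posterior mean is $(\nabla M_s/M_s)(\alpha y)$.

\noindent\textbf{Admissibility.} Let $\alpha=1/k$. Let $\Pi$ be the law of $\bar a$ when $(a_1,\dots,a_k)$ has law proportional to
\[
\exp\Big\{-\frac s2\sum_j|a_j-\bar a|^2\Big\}\prod_j\pi(da_j).
\]
This is a proper prior. As in the proof of Theorem \ref{thm:class}, the $a_j$ are, given the data, independent draws from the $\alpha$-posterior. So the standard posterior mean under $\Pi$ is the $\alpha$-posterior mean. Its Bayes risk is finite, since $\bar X$ has constant risk. It is therefore the essentially unique Bayes estimator, and it is admissible.

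\noindent\textbf{Inadmissibility.} We use Brown's theorem \cite[Theorem 3.1.1]{Brown71}. An admissible estimator of a normal mean is almost everywhere equal to $\nabla\log N(y)$, where $N(y)=\int e^{y\cdot\theta}\nu(d\theta)$ is finite on $\R^p$ and $\nu$ is a nonzero positive measure. Such an $N$ is entire. Admissibility of the $\alpha$-posterior mean thus implies
\[
M_s(\alpha y)\,\nabla N(y)=N(y)\,(\nabla M_s)(\alpha y),\qquad y\in\C^p.
\]

By Lemma \ref{lem:zeros}, $M_s$ has a zero $z_0$. Restrict to a complex line through $z_0/\alpha$ and a real point. Neither $N$ nor $M_s(\alpha\,\cdot)$ vanishes identically on this line. Let $m\ge1$ be the order of the zero of $M_s(\alpha\,\cdot)$ on it. Comparing residues of logarithmic derivatives shows that $N$ vanishes to order $m/\alpha$, which must be an integer. Hence $\alpha$ is rational.

If $\nabla M_s(z_0)\ne0$, the real point can be chosen so that $m=1$, and then $1/\alpha$ is an integer. By Lemma \ref{lem:zeros}, such a zero exists for all $s$ outside a countable set $E_0$. The theorem follows with
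\[
E=\{\alpha n/s:\ \alpha\in\mathbb{Q},\ \alpha>0,\ n\ge1,\ s\in E_0\}.\qquad\qed
\]

\section{Technical Lemmas}
The first lemma is a form of Wald's complete class theorem \cite{Wald50}.

\begin{Lemma}\label{lem:wald}
Assume \textbf{(A0)}--\textbf{(A1)}, and let $\delta:\X^n\to\Theta$ be continuous, as every Gibbs posterior mean is. Exactly one of the following holds.
\begin{itemize}
\item[(i)] For some prior $\Pi$, $\delta$ is the standard posterior mean at every sample. In this case $\delta$ is admissible.
\item[(ii)] Some estimator has strictly smaller risk than $\delta$ at every $\theta\in\Theta$.
\end{itemize}
\end{Lemma}
\begin{proof}
A posterior mean is the essentially unique Bayes estimator and all sampling distributions have the same null sets, so it is admissible. For bounded measurable $w:\X^n\to\R^p$, the function $\theta\mapsto\E_\theta[(\delta-\theta)\cdot w]$ is continuous by Scheff\'e's lemma. If it is strictly positive for some $w$, then $\delta-tw$ satisfies (ii) for small $t>0$.

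Otherwise these functions form a subspace of $C(\Theta)$ that misses the open cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, some probability measure $\Pi$ annihilates the subspace. Hence
\[
\int(\delta(x^n)-\theta)\prod_if(x_i|\theta)\,\Pi(d\theta)=0
\]
for almost every $x^n$. By continuity and \textbf{(A0)}, this holds for every $x^n$.
\end{proof}

\begin{Lemma}\label{lem:swap}
Suppose that the Gibbs posterior mean equals the standard posterior mean under $\Pi$ at every sample. Take a sample that contains at least $j$ copies of $x_0$. Let $A$ and $B$ be independent draws from the Gibbs posterior and the standard posterior at this sample. Then for all $y_1,\dots,y_j\in\X$,
\[
\E\Big[(B-A)\exp\Big\{\sum_{i=1}^j(\lambda_B+\gamma_A)(y_i)\Big\}\Big]=0.
\]
\end{Lemma}
\begin{proof}
Replace $j$ copies of $x_0$ by $y_1,\dots,y_j$. Equality of the two means at the new sample reads
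\[
\frac{\E[Be^{\sum_i\lambda_B(y_i)}]}{\E[e^{\sum_i\lambda_B(y_i)}]}=\frac{\E[Ae^{\sum_i\gamma_A(y_i)}]}{\E[e^{\sum_i\gamma_A(y_i)}]}.
\]
Clear the denominators and use independence.
\end{proof}

For a smooth function $g$ on an interval with $g'\ne0$, write $u=\log|g'|$, and let $\cS=u''-(u')^2/2$ be its Schwarzian derivative. Define $V$ by $g'=V(g)$. Then $u'=V'(g)$, so $\cS=(VV''-(V')^2/2)(g)$ and $\cS'=(V^2V''')(g)$. Consequently,
\begin{equation}\label{eq:schwarz}
\cS\text{ is constant}\iff V\text{ is a polynomial of degree at most two}.
\end{equation}

\begin{Lemma}\label{lem:kernel}
In a projective exponential family, for each $k\geq1$ there is a positive, continuous, symmetric function $W$ on $\cH^k$ such that
\begin{equation}\label{eq:kernel}
\sum_{i=0}^kW(a_{-i})\{g(\bar a_{-i})-g(a_i)\}=0\qquad\text{for all }a_0,\dots,a_k\in\cH.
\end{equation}
Here $a_{-i}$ is the list with $a_i$ omitted, and $\bar a_{-i}$ is its average.
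\end{Lemma}
\begin{proof}
Write $g=P/q$ with $q>0$. For $p\ge2$, $P$ and $q$ are affine. For $p=1$, take $q=|g'|^{-1/2}$ and $P=gq$. Differentiation shows that both solve $y''=\beta^2y$, where $\beta^2=-\cS/2$ is constant by \eqref{eq:schwarz}. Put
\[
\omega(s,t)=P(s)q(t)-P(t)q(s)=q(s)q(t)\{g(s)-g(t)\},
\]
and define
\[
W(a_1,\dots,a_k)=U(a_1,\dots,a_k)\,\frac{q(\bar a)}{q(a_1)\cdots q(a_k)}.
\]
After multiplication by $q(a_0)\cdots q(a_k)$, equation \eqref{eq:kernel} becomes
\begin{equation}\label{eq:U}
\sum_{i=0}^kU(a_{-i})\,\omega(\bar a_{-i},a_i)=0.
\end{equation}
It remains to find a positive, continuous, symmetric $U$ that satisfies \eqref{eq:U}.

If $P$ and $q$ are affine, take $U=1$. The sum is then $k^{-1}\sum_{i\ne j}\omega(a_j,a_i)$, which vanishes by antisymmetry.

The remaining case is $p=1$ with $\beta\ne0$ real or purely imaginary. Since $P'q-Pq'=\pm1$, we have $\omega(s,t)=\pm\sinh(\beta(s-t))/\beta$. For $m\ge1$ define
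\[
U_m(a_1,\dots,a_m)=\sum_{\tau}\exp\Big\{\frac\beta k\sum_{l=1}^m(2\tau(l)-m-1)a_l\Big\},
\]
where $\tau$ runs over the permutations of $\{1,\dots,m\}$, and take $U=U_k$. Replacing $\tau(l)$ by $m+1-\tau(l)$ shows that $U_m$ is even in $\beta$, and hence real. Splitting the sum according to the index $i$ with $\tau(i)=m$ gives, for $m\ge2$,
\begin{equation}\label{eq:Urec}
U_m(a)=\sum_{i=1}^m\exp\Big\{\frac{\beta(m-1)}k(a_i-\bar a_{-i})\Big\}U_{m-1}(a_{-i}).
\end{equation}
For $m=k+1$, the part of \eqref{eq:Urec} that is odd in $\beta$ must vanish. This is \eqref{eq:U}.

Positivity is clear for real $\beta$. Let $\beta$ be imaginary. As $g$ is injective, $\omega(s,t)\neq0$ for $s\ne t$, so $|\beta|\operatorname{diam}\cH<\pi$. The exponent in \eqref{eq:Urec} equals $\beta(m/k)(a_i-\bar a)$, where $\bar a$ is the average of all $m$ points. For $m\le k$, the exponentials therefore lie in a sector of opening less than $\pi$ that contains the positive real axis. If $U_{m-1}>0$, then $U_m$ is a nonzero point of this sector. Being real, it is positive. Induction from $U_1=1$ gives $U_k>0$.
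\end{proof}

The Schwarzian derivative plays a similar role in equality problems for weighted means \cite{Los99}, which are related to the case $k=2$ of the next lemma.

\begin{Lemma}\label{lem:schwarz}
Let $k\ge2$, and let $g$ be smooth on a compact interval with $g'\ne0$. Suppose that the function $r$ in \eqref{eq:r} satisfies $r(a,b)=r(a,c)+r(c,b)$ for all $a<c<b$. Then $g'=V(g)$ for a polynomial $V$ of degree at most two.
\end{Lemma}
\begin{proof}
Let $G(s,t)=\log|(g(s)-g(t))/(s-t)|$. Taylor expansion about the midpoint gives, uniformly,
\[
G(s,t)=\frac{u(s)+u(t)}2-\frac{(s-t)^2}{12}\,\cS\Big(\frac{s+t}2\Big)+O(|s-t|^4).
\]
Since $b-t_{k-j}=t_j-a$, we have $r(a,b)=\sum_{j=1}^{k-1}\{G(t_{k-j},b)-G(a,t_j)\}$. Therefore
\[
\tilde r(a,b):=r(a,b)-\frac{k-1}2\{u(b)-u(a)\}=-\frac{(b-a)^3}{12}\,\cS'(a)\sum_{j=1}^{k-1}\frac{j^2}{k^2}\Big(1-\frac jk\Big)+O((b-a)^4).
\]
The function $\tilde r$ is additive over adjacent intervals and is $O((b-a)^3)$. Cutting $[a,b]$ into many equal pieces shows that $\tilde r=0$. The sum over $j$ is positive, so $\cS'=0$. Now apply \eqref{eq:schwarz}.
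\end{proof}

The next lemma is a classical local form of the fundamental theorem of projective geometry. We include the short proof for smooth maps.

\begin{Lemma}\label{lem:projective}
Let $p\ge2$, and let $g$ be a diffeomorphism on a compact convex set $\cH\subset\R^p$ with nonempty interior. If $g$ maps segments into lines, then $g=P/q$ with $P,q$ affine and $q>0$ on $\cH$.
\end{Lemma}
\begin{proof}
We work in the interior of $\cH$. The vector $(\nabla g)^{-1}\nabla^2g[v,v]$ is quadratic in $v$ and parallel to $v$. It therefore equals $2(\phi\cdot v)v$ for a smooth bounded vector field $\phi$. That is,
\[
\partial_i\partial_jg=\phi_i\,\partial_jg+\phi_j\,\partial_ig.
\]
Put $R_{il}=\partial_l\phi_i-\phi_i\phi_l$. For $i\ne l$, equating $\partial_l\partial_i\partial_ig$ and $\partial_i\partial_i\partial_lg$ gives $(2R_{il}-R_{li})\partial_ig=R_{ii}\partial_lg$, with no summation. The vectors $\partial_ig$ are independent, so $R=0$.

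In particular $\phi$ is a gradient, say $\phi=-\nabla\log q$, with $\log q$ bounded. Then $\partial_l\partial_iq=-qR_{il}=0$. Moreover,
\[
\partial_i\partial_j(qg)=q(\partial_i\partial_jg-\phi_i\partial_jg-\phi_j\partial_ig)=0.
\]
So $q$ and $P=qg$ are affine.
\end{proof}

The last lemma uses the known splitting of a multiple zero under the heat flow; see \cite{CSV94} for one variable.

\begin{Lemma}\label{lem:zeros}
Let $\pi$ be a non-Gaussian prior on $\R^p$. For every $s>0$, the function $M_s$ has a zero in $\C^p$. For all but countably many $s>0$, it has a zero at which $\nabla M_s\ne0$.
\end{Lemma}
\begin{proof}
We have $|M_s(z)|\le\exp\{|z|^2/(2s)\}$. If $M_s$ had no zeros, Hadamard's theorem would make $t\mapsto M_s(tv)$ the exponential of a polynomial of degree at most two, for every $v\in\R^p$. The normalization of $e^{-s|\theta|^2/2}\pi(d\theta)$ would then be Gaussian, and so would $\pi$.

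Fix $s_0>0$. We show that $M_s$ has a zero with nonzero gradient for all $s\ne s_0$ close to $s_0$. The exceptional set is then discrete, and hence countable.

Let $z_0=x+iy$ minimize the coercive function
\[
\chi(z)=|\operatorname{Im}z|+\tfrac12\sqrt{1+|\operatorname{Re}z|^2}
\]
over the zeros of $M_{s_0}$. There are no real zeros, so $y\ne0$. The differential of $\chi$ at $z_0$ is $\zeta\mapsto\operatorname{Re}(v\cdot\zeta)$, where
\[
v=\frac{x}{2\sqrt{1+|x|^2}}-i\frac y{|y|}.
\]
Note that $\operatorname{Re}(v\cdot v)<0$, so $v\cdot v\ne0$.

Let $Q$ be the lowest homogeneous term of the Taylor series of $M_{s_0}$ at $z_0$, and let $m\ge1$ be its degree. As $t\downarrow0$, $t^{-m}M_{s_0}(z_0+t\zeta)\to Q(\zeta)$ locally uniformly. By the choice of $z_0$ and Hurwitz's theorem, $Q$ has no zeros in the half-space $\operatorname{Re}(v\cdot\zeta)<0$. By homogeneity, it has none with $v\cdot\zeta\ne0$. A polynomial without zeros on the hyperplane $v\cdot\zeta=1$ is constant there. Hence $Q(\zeta)=c(v\cdot\zeta)^m$ with $c\ne0$.

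The function $M_s(z)$ is jointly holomorphic for $\operatorname{Re}s>0$ and satisfies $\partial_sM_s=-\Delta M_s/2$. Choose $a$ with $a^2=v\cdot v$. The joint Taylor series at $(s_0,z_0)$ shows that, as $t\to0$ in $\C$,
\[
t^{-m}M_{s_0+t^2}(z_0+t\zeta)\longrightarrow e^{-\Delta/2}Q(\zeta)=c\,a^m\,\mathrm{He}_m(v\cdot\zeta/a)
\]
locally uniformly. The Hermite polynomial $\mathrm{He}_m$ has simple zeros. Apply Hurwitz's theorem on a line along which $v\cdot\zeta$ is not constant. It shows that $M_{s_0+t^2}$ has a zero with nonzero gradient for all small $t\ne0$. Real and imaginary $t$ cover both sides of $s_0$.
\end{proof}

\end{document}
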